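Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Domains of subdifferentials and the range of validity of regularity conditions

We prove that a nonempty subset of $\mathbb R^m$ is the domain of the subdifferential of a proper convex lower semicontinuous function if and only if it is nearly convex and $F_\sigma$. The domains of the maximal monotone operators on $\mathbb R^m$ are the same sets. In contrast, every infinite dimensional Hilbert space carries a maximal monotone operator whose domain is not the domain of any such subdifferential. For perturbation functions with parameter in $\mathbb R^m$ and an arbitrary locally convex decision space, we also determine all possible sets of parameters at which stable zero duality gap and stable strong duality hold.

**Keywords:** Convex subdifferentials, nearly convex sets, maximal monotone operators, regularity conditions, stable duality

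**AMS Subject Classification:** 49N15, 47H05, 90C25, 90C46

## 1. Introduction

A proper convex function on $\mathbb R^m$ has subgradients throughout the relative interior of its domain, and the interiority type regularity conditions of convex optimization rest on this fact. Weaker conditions are designed to reach boundary points as well. In this paper we ask exactly which sets can be reached.

Consider the problems

$$(P_y)\qquad \inf_{x\in X}\Phi(x,y),$$

where $\Phi$ is a proper convex lower semicontinuous function. Boţ and Grad [3] characterized two formulae for the $\varepsilon$-subdifferential of the objective function by means of a lower semicontinuous type condition $(LSC)$ and a closedness type condition $(RC)$. The first means that the duality gap is zero for every linear perturbation of the objective (see also [2]). The second requires dual attainment in addition. Where these conditions hold, as $y$ varies, depends on where certain value functions have approximate or exact subgradients. This leads to a more basic question: which sets are domains of subdifferentials?

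In $\mathbb R^m$ such a domain is nearly convex, like the domain of any maximal monotone operator [9], but it need not be convex [11, §23]. Weaker convexity properties survive in infinite dimensions [4, 12]. The converse problem was taken up by Moffat, Moursi and Wang [10]. They realized open convex sets, closed convex sets, certain finite intersections of these and various nonconvex examples. They left open which convex or nearly convex sets occur, and whether maximal monotone operators produce further sets.

We answer both questions. In $\mathbb R^m$ the domains and ranges of subdifferentials are exactly the nonempty nearly convex $F_\sigma$ sets, and maximal monotone operators produce no others (Theorem 3.3). This follows from an interpolation theorem valid in separable Banach spaces (Theorem 3.1). In every infinite dimensional Hilbert space, maximal monotone operators do produce further sets (Theorem 4.2).

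We then return to the regularity conditions, for $y\in\mathbb R^m$. Both hold on the relative interior of the set of feasible parameters, and $(RC)$ implies $(LSC)$. Moreover, $(LSC)$ passes to limits inside the relative interior of each face of that set. If $X$ may be any separated locally convex space, there are no other restrictions (Theorem 5.1). If $X$ is finite dimensional, the sets on which $(RC)$ holds are exactly the nonempty nearly convex coanalytic sets (Theorem 5.2).

## 2. Preliminaries

### 2.1. Notions

All spaces are real. We write $\Gamma(Y)$ for the proper convex lower semicontinuous functions on a separated locally convex space $Y$. If $f(y)\in\mathbb R$ and $\varepsilon\ge0$, then

$$\partial_\varepsilon f(y)=\{y^*\in Y^*: f(z)\ge f(y)+\langle y^*,z-y\rangle-\varepsilon\ \ \forall z\in Y\}.$$

Otherwise $\partial_\varepsilon f(y)=\emptyset$. Put $\partial f=\partial_0f$. A *subdifferential domain* is a set $\operatorname{dom}(\partial f)=\{y:\partial f(y)\ne\emptyset\}$ with $f\in\Gamma(Y)$.

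We denote closure, boundary and relative interior by $\operatorname{cl}$, $\operatorname{bd}$ and $\operatorname{ri}$, closed balls by $B(z,r)$ and indicator functions by $\delta_D$. A set $S$ is *nearly convex* if $C\subseteq S\subseteq\operatorname{cl}(C)$ for some convex set $C$. It is $F_\sigma$, respectively *$\sigma$-compact*, if it is a countable union of closed, respectively compact, sets. Every point of a convex set $D\subseteq\mathbb R^m$ lies in the relative interior of exactly one face of $D$ [11, Theorem 18.2].

A subset of $\mathbb R^m$ is *analytic* if it is a projection of a Borel subset of some $\mathbb R^n\times\mathbb R^m$, and *coanalytic* if its complement is analytic. Every analytic set is the projection of a $G_\delta$ subset of $\Delta\times\mathbb R^m$, where $\Delta\subseteq[0,1]$ is the Cantor set [7, 14.3].

Let $X$ be a separated locally convex space and $\Phi\in\Gamma(X\times\mathbb R^m)$. The *value functions* of $\Phi$ are the convex functions

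$$v_{x^*}(y)=\inf_{x\in X}\{\Phi(x,y)-\langle x^*,x\rangle\},\qquad x^*\in X^*.$$

They have the common domain $D(\Phi)=\operatorname{Pr}_{\mathbb R^m}(\operatorname{dom}(\Phi))$. For $y\in D(\Phi)$ put $\Phi_y=\Phi(\cdot,y+\cdot)$. With the weak* topology on $X^*$, the conditions of [3] at $y$ read

$$(LSC)\qquad \inf_{y^*}\Phi_y^*(\cdot,y^*)\text{ is lower semicontinuous},$$

$$(RC)\qquad \operatorname{Pr}_{X^*\times\mathbb R}(\operatorname{epi}(\Phi_y^*))\text{ is closed}.$$

Let $L(\Phi)$ and $R(\Phi)$ be the sets of $y\in D(\Phi)$ at which $(LSC)$ and $(RC)$ hold, respectively.

### 2.2. Results

We use freely the following facts about $f\in\Gamma(Y)$ when $Y$ is a Banach space (see [4, 15]). The function $f$ is continuous and subdifferentiable on the interior of its domain, $\operatorname{dom}(\partial f)$ is dense in $\operatorname{dom}(f)$, and $\partial f$ is maximal monotone.

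We also use the Debrunner–Flor theorem [6] in the following form. A monotone map from a subset of a Hilbert space $H$ into $B(0,r)$ extends to a monotone map from $H$ into $B(0,r)$.

**LEMMA 2.1** *Let $y\in D(\Phi)$. Then $y\in L(\Phi)$ if and only if $\partial_\eta v(y)\neq\emptyset$ for all $\eta>0$ and all value functions $v$ which are finite at $y$. Moreover, $y\in R(\Phi)$ if and only if $\partial v(y)\ne\emptyset$ for all these $v$.*

*Proof* By [3, Lemmas 2.1 and 2.3], $(LSC)$ means that $(\Phi_y(\cdot,0))^*(x^*)=\inf_{y^*}\Phi_y^*(x^*,y^*)$ for all $x^*$, and $(RC)$ adds that the infimum is attained. This equality reads

$$v_{x^*}(y)=\sup_{y^*}\{\langle y^*,y\rangle-v_{x^*}^*(y^*)\}.$$

It holds with attainment when $v_{x^*}(y)=-\infty$. In the remaining case it gives the stated conditions. ■

**LEMMA 2.2** *Let $Y$ be a Banach space, let $0\le g\in\Gamma(Y)$ and put $g_\lambda(y)=\inf_z\{g(z)+\lambda\|y-z\|\}$ for $\lambda>0$. If $\partial g(y)=\emptyset$ and $\lambda>0$, there are points $z\ne y$ arbitrarily close to $y$ such that*

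$$g_\mu(z)\le g_\mu(y)-\tfrac{\lambda}{2}\|z-y\|\qquad\forall\mu\ge\lambda.$$

*Proof* The functions $g_\mu$ are convex and $\mu$-Lipschitz, and they increase pointwise to $g$. If $g_\mu(y)=g(y)$, a subgradient of $g_\mu$ at $y$ would be one of $g$. Thus the concave nondecreasing function $\mu\mapsto g_\mu(y)$ never reaches its supremum, so it is strictly increasing.

Hence there is $z$ with $g(z)+\frac\lambda2\|z-y\|<g_\lambda(y)$, and necessarily $z\ne y$. Since $g_\mu(z)\le g(z)$ and $g_\lambda(y)\le g_\mu(y)$, this point satisfies the required inequalities. By convexity, so does every point between $y$ and $z$. ■

The next lemma adapts the usual refinement argument for partitions of unity.

**LEMMA 2.3** *Let $S\neq Y$ be an $F_\sigma$ subset of a separable Banach space $Y$. There are Lipschitz convex functions $p_n,q_n:Y\to\mathbb R$, $n\ge1$, such that*

*(i) if $y\in S$, then $p_n(y)-q_n(y)\le-1$ for all but finitely many $n$;*

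*(ii) if $y\notin S$, then $p_n(y)-q_n(y)\ge1$ for infinitely many $n$.*

*Proof* Write $Y\setminus S=\bigcap_kO_k$ with decreasing open sets $O_k$. Fix $k$ and cover $O_k$ by a sequence of balls $B(z_j,r_j)$ with $B(z_j,3r_j)\subseteq O_k$. Put $d_j=\|\cdot-z_j\|/r_j$ and

$$\theta_{k,j}=\min\{5-2d_j,\ 2d_1-3,\ \dots,\ 2d_{j-1}-3\}.$$

Outside $O_k$ all these functions are at most $-1$. If $y\in O_k$, then $d_i(y)\le1$ for some $i$, so $\theta_{k,j}(y)\le-1$ for all $j>i$. On the other hand, $\theta_{k,j}(y)\ge1$ for the least $j$ with $d_j(y)\le2$.

Each $\theta_{k,j}$ is a difference of Lipschitz convex functions, because

$$\min\{p-q,p'-q'\}=p+p'-\max\{q+p',q'+p\}.$$

A point of $S$ belongs to only finitely many $O_k$. It therefore suffices to arrange the $\theta_{k,j}$ in one sequence. ■

Finally, we need a version of the lexicographic description of faces (cf. [8]).

**LEMMA 2.4** *Let $D\subseteq\mathbb R^m$ be nonempty and convex and let $z\notin\operatorname{ri}(D)$. If $z\in D$, let $F$ be the face with $z\in\operatorname{ri}(F)$. Otherwise let $F=\emptyset$. There are affine functions $a_j$, $j\ge1$, vanishing on $F\cup\{z\}$, such that $a_j(y)/j\to-\infty$ for every $y\in D\setminus F$.*

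*Proof* Put $D_0=D$. As long as $D_{i-1}\ne\emptyset$ and $z\notin\operatorname{ri}(D_{i-1})$, proper separation gives a linear functional $\ell_i$ such that $\ell_i(\cdot-z)$ is nonnegative and not identically zero on $D_{i-1}$. Its zero set $D_i$ in $D_{i-1}$ is a possibly empty face of $D$ of smaller dimension, and it contains $z$ if and only if $D$ does. The process stops with $D_p=F$. Take $a_j(y)=-\sum_{i=1}^pj^{p+2-i}\ell_i(y-z)$. ■

## 3. Characterization of subdifferential domains

**THEOREM 3.1** *Let $Y$ be a separable Banach space, $g\in\Gamma(Y)$ and $K$ a possibly empty $\sigma$-compact subset of $\operatorname{cl}(\operatorname{dom}(g))$. For every $F_\sigma$ set $S$ with*

$$\operatorname{dom}(\partial g)\subseteq S\subseteq\operatorname{dom}(g)\cup K$$

*there is $f\in\Gamma(Y)$, finite on $\operatorname{dom}(g)\cup K$, such that $\operatorname{dom}(\partial f)=S$.*

*Proof* If $S=Y$, take $f=0$. Otherwise let $p_n,q_n$ be given by Lemma 2.3. After subtracting a continuous affine minorant, we may assume $g\ge0$. Write $K$ as an increasing union of compact sets $K_n$.

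Let $\kappa_n\ge1$ bound $|p_n(0)|$, $|q_n(0)|$ and the Lipschitz constants of $p_n$ and $q_n$. Choose $w_n>0$ with $\sum_nw_n\kappa_n\le1$, and then choose $M_n$ recursively so that

$$\tfrac12w_nM_n\ge n+\sum_{i<n}w_iM_i.\tag{1}$$

Next choose an increasing sequence $\lambda_n\ge nM_n$ such that $\varphi_n=(M_n/\lambda_n)g_{\lambda_n}$ is at most $1$ on $K_n$. This is possible because

$$\varphi_n(y)\le(M_n/\lambda_n)g(z)+M_n\|y-z\|$$

and finitely many balls of radius $1/(2M_n)$ centred in $\operatorname{dom}(g)$ cover $K_n$. The function $\varphi_n$ is convex and $M_n$-Lipschitz, and $0\le\varphi_n\le g/n$. Consequently,

$$\varphi_n(y)\le1\text{ for all large }n,\qquad\text{whenever }y\in\operatorname{dom}(g)\cup K.\tag{2}$$

Define

$$h_n=\max\{q_n,\ p_n+\varphi_n\},\qquad f=\sum_{n\ge1}w_nh_n.$$

Then $f$ is the increasing limit of the Lipschitz convex functions

$$f_N=\sum_{n\le N}w_nh_n+\sum_{n>N}w_nq_n.$$

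By (2) and the choice of $w_n$, it is finite on $\operatorname{dom}(g)\cup K$. Thus $f\in\Gamma(Y)$.

Let $y\in S$. By (2) and Lemma 2.3(i), $h_n(y)=q_n(y)$ for all large $n$. Hence $f(y)=f_N(y)$ for some $N$, and $\emptyset\ne\partial f_N(y)\subseteq\partial f(y)$.

Now let $y\notin S$ with $f(y)<+\infty$. Then $\partial g(y)=\emptyset$. Take any $n$ with $p_n(y)-q_n(y)\ge1$. Apply Lemma 2.2 with $\lambda=\lambda_n$, choosing $z$ so close to $y$ that $p_n(z)\ge q_n(z)$, and put $d=\|z-y\|>0$. At both $y$ and $z$ we have $h_n=p_n+\varphi_n$. Also, $\varphi_i(z)\le\varphi_i(y)$ for $i>n$. Therefore

$$h_i(z)-h_i(y)\le\begin{cases}(\kappa_i+M_i)d,&i<n,\\(\kappa_n-M_n/2)d,&i=n,\\\kappa_id,&i>n.\end{cases}$$

Summing with the weights $w_i$ and using (1), we get $f(z)-f(y)\le(1-n)d$. Every element of $\partial f(y)$ thus has norm at least $n-1$. By Lemma 2.3(ii), $n$ can be arbitrarily large, so $\partial f(y)=\emptyset$. ■

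**COROLLARY 3.2** *Every nonempty nearly convex $\sigma$-compact subset $S$ of a Banach space is a subdifferential domain.*

*Proof* We may work in the closed linear span of $S$, which is separable. Indeed, by the Hahn–Banach theorem, extending a function from this subspace by $+\infty$ does not change the domain of its subdifferential.

Let $C$ be a dense convex subset of $S$, and let $C_n$ be the convex hull of the first $n$ terms of a dense sequence in $C$. Put

$$g=\sum_{n\ge1}4^n\operatorname{dist}(\cdot,C_n).$$

At a point of $\bigcup_nC_n$ the function $g$ agrees with a partial sum, which is a continuous convex minorant. So $g$ is subdifferentiable there. If $y\in\operatorname{dom}(g)\setminus\bigcup_nC_n$, choose $z\in C_N$ nearest to $y$. Then

$$g(z)-g(y)\le\Big(\sum_{n<N}4^n-4^N\Big)\|z-y\|\le-\tfrac23\,4^N\|z-y\|.$$

As $N$ is arbitrary, $\partial g(y)=\emptyset$. Hence $\operatorname{dom}(\partial g)=\bigcup_nC_n$, which is a dense subset of $S$. Apply Theorem 3.1 with $K=S$. ■

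**THEOREM 3.3** *For a nonempty set $S\subseteq\mathbb R^m$ the following statements are equivalent:*

*(i) $S$ is nearly convex and $F_\sigma$;*

*(ii) $S=\operatorname{dom}(\partial f)$ for some $f\in\Gamma(\mathbb R^m)$;*

*(iii) $S$ is the domain of a maximal monotone operator on $\mathbb R^m$.*

*In (ii) one can arrange that $\operatorname{dom}(f)=\operatorname{cl}(S)$. The equivalence remains valid with ranges in place of domains.*

*Proof* In $\mathbb R^m$ every $F_\sigma$ set is $\sigma$-compact, so (i) implies (ii) by Corollary 3.2. Taking $K=\operatorname{cl}(S)$ in its proof makes $f$ finite on $\operatorname{cl}(S)$. Since $S$ is dense in $\operatorname{dom}(f)$, we then have $\operatorname{dom}(f)=\operatorname{cl}(S)$.

Statement (ii) implies (iii) because $\partial f$ is maximal monotone. Under (iii), $S$ is nearly convex by Minty's theorem [9]. It is also $\sigma$-compact, being a projection of the closed graph of the operator.

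For ranges, pass to inverse operators and conjugate functions. ■

*Remark 1* Not every convex set is a subdifferential domain. The open unit disc together with its boundary points of irrational angle is convex, but it is not $F_\sigma$.

*Remark 2* In Corollary 3.2 one cannot replace "$\sigma$-compact" by "$F_\sigma$". Let $S\subseteq\ell_2$ be the union of the unit sphere and the space $c_{00}$ of finitely supported sequences. This set is nearly convex and $F_\sigma$. Any $f\in\Gamma(\ell_2)$ which is finite on $S$ is subdifferentiable on the whole open unit ball, and this ball is not contained in $S$.

## 4. Subdifferentials and maximal monotone operators in Hilbert spaces

We now show that the equivalence of (ii) and (iii) fails in infinite dimensional Hilbert spaces. Three known ideas motivate the construction: the kinks of a convex function lie on graphs of differences of convex functions [14], such differences can be described by convex control functions [13], and dyadic trees obstruct the existence of control functions [5]. The following lemma shows that a small monotone map can control a function for which every convex control is large.

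**LEMMA 4.1** *Let $H$ be an infinite dimensional Hilbert space, $B=B(t_0,\rho)\subseteq H$ and $\rho,\delta,M>0$. There are a $C^1$ function $\gamma:H\to\mathbb R$ and a monotone map $\beta:H\to H$ such that*

*(i) $|\gamma|$, $\|\nabla\gamma\|$ and $\|\beta\|$ are everywhere at most $\delta$;*

*(ii) for all $t,t'\in H$,*

$$|\gamma(t')-\gamma(t)-\langle\nabla\gamma(t),t'-t\rangle|\le\tfrac12\langle\beta(t')-\beta(t),t'-t\rangle;$$

*(iii) if $\psi:B\to\mathbb R$ and $\psi+\gamma$ are both convex on $B$, then $\sup_B\psi-\inf_B\psi\ge M$.*

*Proof* Fix $n\ge1$. Take orthonormal vectors $e_w$ indexed by the words $w$ of length at most $n$ in the alphabet $\{-1,1\}$. For these words define

$$x_\emptyset=b_\emptyset=0,\qquad x_{w\epsilon}=x_w+\epsilon e_w,\qquad b_{w\epsilon}=\epsilon e_w.$$

Then $\|x_w\|\le\sqrt n$. The number $\langle b_w,x_w-x_v\rangle$ is zero if $v$ begins with $w$, and is at least $1$ otherwise. Consequently, for $v\neq w$,

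$$\langle b_w-b_v,x_w-x_v\rangle\ge1,\qquad\|x_w-x_v\|\ge1.\tag{3}$$

*The monotone map.* Put $\alpha=n^{1/4}$. On the disjoint balls $B_w=B(x_w,1/8)$ define

$$\beta_0(t)=\alpha b_w+\alpha^{-1}x_w+(t-x_w),\qquad t\in B_w.$$

This map is monotone on each ball and has norm at most $3\alpha$. Let $t\in B_w$ and $t'\in B_v$ with $v\ne w$, and put $d=\|x_w-x_v\|$. Then $t-t'=x_w-x_v+\eta$ with $\|\eta\|\le1/4$. Estimating the three summands of $\beta_0$ by means of (3), we obtain

$$\langle\beta_0(t)-\beta_0(t'),t-t'\rangle\ge\frac\alpha2+\frac{d^2}{2\alpha}-\frac d4\ge\frac{3d}4.$$

Thus $\beta_0$ is monotone. By the Debrunner–Flor theorem it extends to a monotone map $\beta_0:H\to B(0,3\alpha)$.

*The function.* Put

$$\chi(h)=4\big(\max\{0,\tfrac1{64}-\|h\|^2\}\big)^2,\qquad\gamma_0(t)=\sum_w\chi(t-x_w).$$

The function $\chi$ is $C^1$, vanishes outside $B(0,1/8)$ and satisfies $\chi(0)=2^{-10}$. Inside this ball its Hessian is $-16(\frac1{64}-\|h\|^2)I+32\,h\otimes h$, which has norm at most $1/2$. In particular $|\gamma_0|\le1$ and $\|\nabla\gamma_0\|\le1$.

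Given $t\neq t'$, put $t_s=t+s(t'-t)$ for $s\in[0,1]$, and let

$$u(s)=\gamma_0(t_s),\qquad k(s)=\langle\beta_0(t_s),t'-t\rangle.$$

The derivative $u'$ is Lipschitz and $k$ is nondecreasing. On the finitely many intervals where $t_s$ lies in a ball $B_w$, the function $k$ has slope $\|t'-t\|^2$, while $|u''|\le\frac12\|t'-t\|^2$ almost everywhere. Outside these intervals $u''=0$. Hence $|u'(s)-u'(0)|\le\frac12(k(1)-k(0))$. Integration gives (ii) for $\gamma_0$ and $\beta_0$.

*Convex controls.* Suppose that $\psi$ and $\psi+\gamma_0$ are convex on $B(0,\sqrt n)$. Let $w$ have length less than $n$. The points $x_w\pm e_w/2$ have a half-integer coordinate, so $\gamma_0$ vanishes there. The convexity of $\psi+\gamma_0$, followed by that of $\psi$, gives

$$\psi(x_w)+2^{-10}\le\frac{\psi(x_w+e_w/2)+\psi(x_w-e_w/2)}2\le\frac{\psi(x_w+e_w)+\psi(x_w-e_w)}2.$$

So $\psi$ increases by at least $2^{-10}$ at one of the two successors of $x_w$. Along a suitable branch it increases by at least $2^{-10}n$.

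*Scaling.* Put $\sigma=\sqrt n/\rho$ and $\kappa=\delta/(3\alpha)$, and define

$$\gamma(t)=\frac\kappa\sigma\,\gamma_0(\sigma(t-t_0)),\qquad\beta(t)=\kappa\,\beta_0(\sigma(t-t_0)).$$

Property (ii) is preserved, and (i) holds once $\sigma\ge1$. The oscillation in (iii) is at least

$$2^{-10}n\kappa/\sigma=2^{-10}\delta\rho\,n^{1/4}/3,$$

which exceeds $M$ for large $n$. ■

**THEOREM 4.2** *On every infinite dimensional Hilbert space there is a maximal monotone operator whose domain is not a subdifferential domain.*

*Proof* We first work in $\ell_2\times H$, where $H$ is a separable infinite dimensional Hilbert space. Choose balls $B_k\subseteq H$ of positive radius such that every nonempty open set contains $B_k$ for infinitely many $k$. Let $\gamma_k,\beta_k$ be given by Lemma 4.1 for $B=B_k$, $\delta=2^{-k}$ and $M=k$. The map $\gamma=(\gamma_k)_k:H\to\ell_2$ is continuous. Put

$$S=\{(u,t)\in\ell_2\times H:\ u-\gamma(t)\in c_{00}\}.$$

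*Step 1: $S$ is the domain of a maximal monotone operator.* The function $N=\|\cdot\|_1$ belongs to $\Gamma(\ell_2)$. We have $\operatorname{dom}(\partial N)=c_{00}$, and all coordinates of its subgradients lie in $[-1,1]$. Define

$$T_0(u,t)=\Big\{\Big(s,\ \sum_k\big(\beta_k(t)-s_k\nabla\gamma_k(t)\big)\Big):\ s\in\partial N(u-\gamma(t))\Big\}.$$

The series converges absolutely, and $T_0$ has domain $S$.

Write $r_k(t,t')=\gamma_k(t')-\gamma_k(t)-\langle\nabla\gamma_k(t),t'-t\rangle$. Take two points of the graph of $T_0$, given by $(u,t,s)$ and $(u',t',s')$, and put $z=u-\gamma(t)$ and $z'=u'-\gamma(t')$. The inner product of the difference of the values with the difference of the arguments equals

$$\langle s'-s,z'-z\rangle+\sum_k\Big(\langle\beta_k(t')-\beta_k(t),t'-t\rangle-s_kr_k(t,t')-s'_kr_k(t',t)\Big).$$

The first term is nonnegative because $\partial N$ is monotone, and each summand is nonnegative by Lemma 4.1(ii). Thus $T_0$ is monotone.

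Let $T$ be a maximal monotone extension of $T_0$ and let $(s,b)\in T(u,t)$. Comparing with the points of the graph of $T_0$ which have the same $t$, we find

$$\langle s-s',u-\gamma(t)-z'\rangle\ge0\qquad\text{whenever }s'\in\partial N(z').$$

The maximality of $\partial N$ gives $u-\gamma(t)\in c_{00}$. Hence $T$ has domain $S$.

*Step 2: $S$ is not a subdifferential domain.* Suppose that $S=\operatorname{dom}(\partial f)$ with $f\in\Gamma(\ell_2\times H)$. We may assume $f\ge0$. Each $f(\cdot,t)$ is proper, since $(\gamma(t),t)\in S$. For $a\in\ell_2$ and $t\in H$ put

$$\psi(a,t)=\min_{u\in\ell_2}\{f(u,t)+\tfrac12\|u\|^2-\langle a,u\rangle\}.\tag{4}$$

The unique minimizer $u(a,t)$ is the proximal point of $a$ for $f(\cdot,t)$. It is nonexpansive in $a$, and $\nabla_a\psi(a,t)=-u(a,t)$ (see [1]).

The function $\psi(a,\cdot)$ is finite and convex. If $t_j\to t$ and $\psi(a,t_j)$ is bounded above, then $u(a,t_j)$ is bounded. Passing to weakly convergent subsequences in (4) shows that $\psi(a,\cdot)$ is lower semicontinuous, hence continuous. It follows that, whenever $t_j\to t$, the sequence $u(a,t_j)$ is bounded and each of its weak cluster points is a minimizer in (4). Together with nonexpansiveness in $a$, this proves that every coordinate $u_k(a,t)$ is jointly continuous.

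By continuity, $\psi(a,\cdot)$ has a subgradient $t^*$ at any given $t$. Then $(u(a,t),t)$ minimizes

$$(u',t')\mapsto f(u',t')+\tfrac12\|u'\|^2-\langle a,u'\rangle-\langle t^*,t'\rangle,$$

so $(a-u(a,t),t^*)\in\partial f(u(a,t),t)$. Thus $(u(a,t),t)\in S$. The closed sets

$$E_n=\{(a,t):u_k(a,t)=\gamma_k(t)\ \ \forall k>n\}$$

therefore cover $\ell_2\times H$. By Baire's theorem, some $E_n$ contains a set $B(a_0,r)\times V$, where $r>0$ and $V$ is an open ball. Shrinking $V$, we may assume that $\psi(a_0,\cdot)$ is bounded on $V$.

For $k>n$, integrate $\nabla_a\psi$ along the $k$th unit vector $e_k$ of $\ell_2$. This gives

$$\psi(a_0-re_k,t)=\psi(a_0,t)+r\gamma_k(t),\qquad t\in V.$$

Hence both $\psi(a_0,\cdot)/r$ and $\psi(a_0,\cdot)/r+\gamma_k$ are convex on $V$. By Lemma 4.1(iii), the oscillation of $\psi(a_0,\cdot)$ on $V$ is at least $rk$ whenever $k>n$ and $B_k\subseteq V$. There are infinitely many such $k$, a contradiction.

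Finally, any infinite dimensional Hilbert space has the form $(\ell_2\times H)\times H_1$. The operator $T\times\partial\delta_{\{0\}}$ is maximal monotone and has domain $S\times\{0\}$. If this were a subdifferential domain, the corresponding function would equal $+\infty$ outside $(\ell_2\times H)\times\{0\}$. Its restriction to that subspace would contradict Step 2. ■

*Remark 3* Inverting the operator gives the same statement for ranges. Theorem 4.2 also shows that no property shared by all domains of maximal monotone operators, such as the virtual convexity of [12], characterizes subdifferential domains in $\ell_2$. We do not obtain an intrinsic description of all these domains in infinite dimensions.

## 5. The sets on which the regularity conditions are fulfilled

By [3, Theorems 3.1 and 4.1], $L(\Phi)$ and $R(\Phi)$ consist of the feasible parameters $y$ for which

$$\partial_\varepsilon\Phi(\cdot,y)(x)=\bigcap_{\eta>0}\operatorname{Pr}_{X^*}(\partial_{\varepsilon+\eta}\Phi(x,y))
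\quad\text{and}\quad
\partial_\varepsilon\Phi(\cdot,y)(x)=\operatorname{Pr}_{X^*}(\partial_\varepsilon\Phi(x,y)),$$

respectively, hold for all $x\in X$ and $\varepsilon\ge0$. We now describe the two sets jointly.

**THEOREM 5.1** *Let $D,L,R\subseteq\mathbb R^m$. There are a separated locally convex space $X$ and $\Phi\in\Gamma(X\times\mathbb R^m)$ with $D(\Phi)=D$, $L(\Phi)=L$ and $R(\Phi)=R$ if and only if*

*(i) $D$ is nonempty and convex, and $\operatorname{ri}(D)\subseteq R\subseteq L\subseteq D$;*

*(ii) $L\cap\operatorname{ri}(F)$ is relatively closed in $\operatorname{ri}(F)$ for every face $F$ of $D$.*

*One can take for $X$ a product of real lines.*

*Proof* "$\Rightarrow$" A convex function on $\mathbb R^m$ which is finite at a relative interior point of its domain is proper. It is then subdifferentiable and relatively continuous on that relative interior [11, Theorems 7.2, 10.1 and 23.4]. Thus (i) follows from Lemma 2.1.

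Let $y_k\in L\cap\operatorname{ri}(F)$ converge to $y\in\operatorname{ri}(F)$, and let $v$ be a value function which is finite at $y$. Its restriction to $F$ is finite, and is continuous on $\operatorname{ri}(F)$. Lemma 2.1 gives $v^{**}(y_k)=v(y_k)$. In particular $v^{**}$ is proper. Since $v^{**}\le v$, its restriction to $F$ is also finite, and is continuous on $\operatorname{ri}(F)$. Passing to the limit gives $v^{**}(y)=v(y)$, so $y\in L$.

"$\Leftarrow$" Functions on $D$ will be extended by $+\infty$. Call a convex function $v:D\to\mathbb R$ *admissible* if it has subgradients at all points of $R$, and $\eta$-subgradients at all points of $L$ for every $\eta>0$. Finite positive combinations of admissible functions are admissible.

We construct three kinds of functions $\Psi\in\Gamma(\mathbb R\times\mathbb R^m)$. Each is finite on $\mathbb R\times D$, and each of its value functions, restricted to $D$, is either admissible or identically $-\infty$.

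(a) For $z\notin D$, take $a_j$ from Lemma 2.4 and put $\Psi(x,y)=\sup_j\{j+a_j(y)\}$. Then $\Psi(\cdot,z)\equiv+\infty$. At each $y\in D$ the supremum is attained, which provides a subgradient.

(b) For $z\in D\setminus R$, the set $\operatorname{cl}(D)\setminus\{z\}$ is nearly convex and $F_\sigma$. By Theorem 3.3 it equals $\operatorname{dom}(\partial f)$ for some $f\in\Gamma(\mathbb R^m)$ with domain $\operatorname{cl}(D)$. Put $\Psi(x,y)=f(y)$. The restriction $f|_D$ is admissible. It has no subgradient at $z$, since a subgradient inequality on $D$ would extend to $\operatorname{cl}(D)$ by the continuity of $f$ along segments.

(c) For $z\in D\setminus L$, take $F$ and $a_j$ from Lemma 2.4. By (ii) there is $\delta>0$ with $F\cap B(z,\delta)\cap L=\emptyset$. Put

$$g_n(y)=\max\Big\{\|y-z\|,\ \delta+\sup_{j\ge n}a_j(y)\Big\}.$$

These functions belong to $\Gamma(\mathbb R^m)$. They are finite and subdifferentiable at each point of $D$, because the supremum is attained there. On $D$ they decrease to

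$$g_\infty(y)=\begin{cases}\max\{\|y-z\|,\delta\},&y\in F,\\\|y-z\|,&y\in D\setminus F.\end{cases}$$

The function $g_\infty$ majorizes $\|\cdot-z\|$ and agrees with it on $L$, so it is admissible. It is not lower semicontinuous at $z$, because $z$ is a limit of points of $\operatorname{ri}(D)\subseteq D\setminus F$.

For $0<c\le1$ let

$$k(c,y)=c\int_0^{1/c}g_{\lceil s\rceil}(y)\,ds.$$

The function $k(c,\cdot)$ is a finite convex combination of the $g_n$, so its restriction to $D$ is admissible. Fix $y\in D$. The integrand is nonincreasing, so the integral is a concave function of its upper limit. Consequently $k(\cdot,y)$ is concave, and it extends continuously to $[0,1]$ with $k(0,y)=g_\infty(y)$. Put

$$\Psi(x,y)=\sup_{0<c\le1}\{cx+k(c,y)\}.$$

By the Fenchel–Moreau theorem, for $y\in D$ the value $\inf_x\{\Psi(x,y)-cx\}$ equals $k(c,y)$ if $c\in[0,1]$, and $-\infty$ otherwise.

Now let $(\Psi_i)_{i\in I}$ be the family of all the functions constructed in (a)–(c). Give $X=(\mathbb R^2)^I$ the product topology, and let $\Phi$ be the indicator function of the closed convex set

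$$\{((x_i,r_i)_{i\in I},y):\ \Psi_i(x_i,y)\le r_i\ \ \forall i\in I\}.$$

By (a), $D(\Phi)=D$. A continuous linear functional on $X$ is a finite sum $\sum_i(c_ix_i-\rho_ir_i)$ with $(c_i,\rho_i)\ne(0,0)$. If some $\rho_i\le0$, the corresponding value function is identically $-\infty$ on $D$. Otherwise it equals on $D$

$$\sum_i\rho_i\inf_x\{\Psi_i(x,\cdot)-(c_i/\rho_i)x\}.$$

Thus every value function of $\Phi$ is admissible or identically $-\infty$ on $D$. By Lemma 2.1, $R\subseteq R(\Phi)$ and $L\subseteq L(\Phi)$. The functions $f|_D$ from (b) and $g_\infty$ from (c) occur among the value functions of $\Phi$, which gives the opposite inclusions. ■

*Remark 4* This describes the difference between the two regularity conditions as the parameter varies. If $(LSC)$ holds on a dense subset of the relative interior of a face, it holds on all of that relative interior. In contrast, $(RC)$ can fail on an arbitrarily prescribed subset of $D\setminus\operatorname{ri}(D)$, even when $(LSC)$ holds throughout $D$.

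The space $X$ in Theorem 5.1 cannot always be finite dimensional. For $(RC)$ alone, the next statement gives the exact additional restriction.

**THEOREM 5.2** *A nonempty set $R\subseteq\mathbb R^m$ equals $R(\Phi)$ for some $n$ and some $\Phi\in\Gamma(\mathbb R^n\times\mathbb R^m)$ if and only if it is nearly convex and coanalytic. One can always take $n=1$.*

*Proof* "$\Rightarrow$" Near convexity follows from Theorem 5.1. The set $D(\Phi)$ is $\sigma$-compact. By Lemma 2.1, a point $y\in D(\Phi)$ lies outside $R(\Phi)$ exactly when there are $x^*$ and $r\in\mathbb R$ for which both statements

$$\exists x:\ \Phi(x,y)-\langle x^*,x\rangle<r,\qquad\exists y^*:\ \langle y^*,y\rangle-\Phi^*(x^*,y^*)\ge r$$

fail. Each statement defines a $\sigma$-compact set of triples $(y,x^*,r)$. Hence $D(\Phi)\setminus R(\Phi)$ is analytic and $R(\Phi)$ is coanalytic.

"$\Leftarrow$" Put $D=\operatorname{cl}(R)$. If $D$ is affine, take $\Phi(x,y)=\delta_D(y)$. Otherwise, working in the affine hull of $D$, we may assume that $B(y_0,\rho)\subseteq D$ for some $y_0$ and $\rho>0$.

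The analytic set $D\setminus R\subseteq\operatorname{bd}(D)$ is the projection of a $G_\delta$ set $G\subseteq\Delta\times\operatorname{bd}(D)$. Write $([0,1]\times\operatorname{bd}(D))\setminus G$ as an increasing union of closed sets $F_k$, $k\ge1$. For $y\in D$ put

$$d(x,y)=\inf\{(x-t)^2+\|y-z\|^2+k\langle\nu,z-y\rangle\},$$

where the infimum is taken over $k\ge1$, $(t,z)\in F_k$ and the unit outer normals $\nu$ to $D$ at $z$. All three terms are nonnegative. Define

$$\Phi(x,y)=x^2+\|y\|^2-d(x,y)\quad\text{for }y\in D,$$

and $\Phi(x,y)=+\infty$ otherwise. On $\mathbb R\times D$ this function is finite and is a supremum of affine functions. So $\Phi\in\Gamma(\mathbb R\times\mathbb R^m)$ and $D(\Phi)=D$. Interior points of $D$ belong to both $R$ and $R(\Phi)$.

Let $y\in\operatorname{bd}(D)$. Since $[0,1]\setminus\Delta$ is dense in $[0,1]$,

$$\Phi(x,y)=\|y\|^2+\max_{t\in[0,1]}(2tx-t^2).$$

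The value functions finite at $y$ are therefore the $v_{2t}$ with $t\in[0,1]$, and $v_{2t}(y)=\|y\|^2-t^2$.

If $(t,y)\in F_k$, the affine minorant of $\Phi$ corresponding to $k$, $(t,y)$ and a normal $\nu$ shows that $2y+k\nu\in\partial v_{2t}(y)$.

If $(t,y)\in G$, put $y_s=y+s(y_0-y)$ for $0<s\le1$. Every unit outer normal $\nu$ at a boundary point $z$ satisfies $\langle\nu,z-y_s\rangle\ge s\rho$. For each $N$, the point $(t,y)$ has positive distance from $F_N$. Treating $k\le N$ and $k>N$ separately, we get $d(t,y_s)\ge N\rho s$ for all sufficiently small $s$. Thus

$$v_{2t}(y_s)\le\Phi(t,y_s)-2t^2\le\|y_s\|^2-t^2-N\rho s.$$

As $N$ is arbitrary, the directional derivative of $v_{2t}$ at $y$ towards $y_0$ is $-\infty$. Hence $\partial v_{2t}(y)=\emptyset$.

By Lemma 2.1, $y\in R(\Phi)$ if and only if no $t$ satisfies $(t,y)\in G$, that is, if and only if $y\in R$. ■
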